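# Multi-index quantile regression with turning subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an index model for conditional quantiles, the index subspace may change with the quantile level. We show that when the model holds on an interval of levels, the minimax rate is set by an integer $D$ computed from the derivatives of this curve of subspaces. Suppose that the covariates have a positive Lipschitz density on a ball, that the conditional density of the response is bounded above and below at these levels, and that the quantile function is $\beta$-Hölder in the level, $\beta\ge1$. For a smooth curve with $2\le D<\infty$, the minimax rate in uniform loss over the interior is exactly $(\log n/n)^{\beta/(2\beta+D-1)}$. No smoothness in the covariates is assumed, and the subspaces are unknown and need not be identifiable. If $D=\infty$, no polynomial rate is possible. With $k\ge2$ indices among at least $2k$ covariates, the generic value is $D=k$, so the rate is faster than that of $k$-dimensional smoothing. We also find the minimax exponent when the link is smooth in the covariates. The estimator is a finite search and is not computationally efficient.

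*AMS subject classifications:* 62G08, 62G20, 62C20

*Keywords:* Conditional quantile; Dimension reduction; Minimax rate; Multi-index model; Osculating space

## 1. Introduction

This paper determines how accurately conditional quantiles can be estimated when each depends on a few linear combinations of the covariates. For every level $\tau$ in an interval $J\subset(0,1)$, we model the $\tau$th conditional quantile of a real response $y$ given $x\in\mathbb R^d$ as

$$\theta(\tau,x)=g_\tau(\Gamma_\tau^\top x). \tag{1}$$

The link $g_\tau$ and the $d\times k$ matrix $\Gamma_\tau$, of rank $1\le k<d$, are unknown. We write $S_\tau$ for the column space of $\Gamma_\tau$. The case $k=1$ is the model of Wu, Yu and Yu [1], and the general case underlies the central quantile subspace [2,3]. In [1] the index is specific to the level, and the index fitted to the Boston housing data changes markedly between lower and upper quantiles. The theory there treats one level at a time and gives the rate $n^{-2/5}$ for a twice differentiable link.

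An index model is meant to replace $d$ by $k$ in the rate of convergence. We show that the rate is in fact governed by how $S_\tau$ turns as $\tau$ varies. Section 2 attaches to a smooth curve of subspaces its *turning orders* $w_1\le\dots\le w_k$ and their sum $D$, the *turning dimension*. Assume that the design density is positive and Lipschitz on a ball, that the conditional density is bounded above and below at the levels in $J$, and that $\theta$ is $\beta$-Hölder in $\tau$, with $\beta\ge1$. For uniform loss over an interior set, and with the orders taken at the worst level, we prove the following.

(i) If $2\le D<\infty$, the minimax rate is $(\log n/n)^{\beta/(2\beta+D-1)}$, with bounds that match up to constants. Nothing is assumed about $g_\tau$ as a function of the index. When $\beta=1$, the density bounds are the only regularity required of the response.

(ii) The rate is the same whether or not the subspaces are known, and no identification condition is needed.

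(iii) If $D=\infty$, no polynomial rate is attainable under these assumptions.

(iv) If $\theta$ is also $s$-Hölder in all its arguments, $0<s\le\beta$, the minimax exponent is given by formula (5), provided that $D<\infty$ when $s<1$. For $s=\beta$ it equals $\beta/(2\beta+k-1/w_1)$.

The usual benchmark for an $s$-smooth function of $k$ variables is the exponent $s/(2s+k)$; see Stone [4] and, for quantiles, Chaudhuri [5]. Work on single-index quantiles has concentrated on root-$n$ estimation of the index and on inference [6–8], with the link estimated at the univariate rate [1,7]. The subspace $S_\tau$ at a given level is estimated in [2,3].

Several papers use many levels together. Jiang and Yu [9] construct non-crossing single-index fits. Chen et al. [10] lower the asymptotic variance in linear quantile regression by pooling levels. Kong and Xia [11] pool levels to recover one common subspace, and Belloni et al. [12] study the whole quantile process by series methods. We know of no published result in which the variation of the subspace changes the exponent or replaces smoothness of the link. Our gain requires (1) on an interval of levels, which is more than a single-level analysis assumes.

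The proof draws on ideas from other fields. The anisotropic sets that define $D$ are analogues of the balls of Nagel, Stein and Wainger [13]. That turning forces continuity of the link is akin to the regularizing effect of nonlinearity in conservation laws [14]. Our variance bound follows the method of random paths for electrical networks [15]. Unknown subspaces are handled by a nonlinear version of the commutation device of Goldenshluger and Lepski [16], within a minimum distance scheme in the manner of Yatracos [17].

Section 2 defines the turning dimension and the estimator. Section 3 states the rates, Section 4 works out examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. The model and estimation

### 2.1. The model and its turning dimension

Let $(x_i,y_i)_{i=1}^n$ be i.i.d., let $\mathcal X$ be the closed unit ball, and let $J=[\tau_1,\tau_2]$. Model (1) is required only on $J\times\mathcal X$. Put

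$$J_\rho=[\tau_1+\rho,\tau_2-\rho],\qquad \mathcal Z_\rho=J_\rho\times\{|x|\le1-\rho\},\qquad \|f\|_\rho=\sup_{\mathcal Z_\rho}|f|.$$

We fix $\rho>0$ such that $\mathcal Z_\rho$ has nonempty interior, and use $\|\cdot\|_\rho$ as the loss.

Let $E_\tau=S_\tau^\perp$, and let $P_\tau$ be the orthogonal projection onto $E_\tau$. Model (1) says that $\theta(\tau,\cdot)$ is constant along $E_\tau$. Let $E^{(j)}_\tau$ be the space spanned by the columns of $P_\tau,P'_\tau,\dots,P^{(j)}_\tau$, where derivatives are in $\tau$. Define

$$w_l(\tau)=\min\{j:\dim E_\tau^{(j)}\ge d-k+l\},\qquad D(\tau)=\sum_{l=1}^kw_l(\tau)=\sum_{j\ge0}\big(d-\dim E^{(j)}_\tau\big),$$

with $\min\emptyset=\infty$. Always $D(\tau)\ge k$.

The following heuristic explains the rate. A move along $E_t$ does not change the $t$th quantile. A few such moves, at levels within $r$ of each other, spread a point over a set of volume about $r^D$. Over that set, the probability between two levels $r$ apart is estimated with error about $\{r/(nr^D)\}^{1/2}$. When $D>1$ this error falls as $r$ grows, so only the finest scale matters. Balancing it against $r^\beta$ gives the exponent $\beta/(2\beta+D-1)$.

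### 2.2. Minimum distance estimation

Section 3 specifies a class $\Theta$ of quantile functions, constants $L\ge2$ and $m$, and a target rate $\nu_n$. Let $\Theta_n\subset\Theta$ be a finite $1/n$-net for $\|\cdot\|_{\rho/4}$; one exists by Lemma 2. For $\vartheta\in\Theta$, let $F_\vartheta(\cdot|x)$ be the inverse of $\vartheta(\cdot,x)$, extended by constants to the real line. We set $F_\vartheta(\infty|x)=1$ and $K=10L(2m+1)$.

One round of estimation takes a pilot $\bar\theta\in\Theta_n$, an error bound $a$, margins $\rho'$ and $\delta$, and $\lfloor\delta n\rfloor$ fresh observations. A *cell* consists of levels $t\le t'$ and affine maps $X,X^\circ:[0,1]^d\to\mathbb R^d$, where $X$ is one-to-one with image $A$. The floor and ceiling of the cell above $x=X(u)$ are

$$Y^-(x)=\bar\theta(t,X^\circ(u)),\qquad Y^+(x)=\bar\theta(t',x).$$

We also allow $t'=1$, with $Y^+=\infty$. With $|A|$ the volume of $A$, put

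$$\eta=\left\{\frac{(t'-t+a)\log n}{n\delta|A|}\right\}^{1/2}.$$

A cell is *admissible* if three conditions hold:

- the points $(t,X(u))$, $(t,X^\circ(u))$ and, unless $t'=1$, $(t',X(u))$ lie in $\mathcal Z_{\rho'+\delta/8}$;
- $|Y^--\bar\theta(t,\cdot)|\le Ka$ on $A$;
- $\eta\le a$.

Let $\mathcal T$ be the finite family obtained by rounding all parameters of admissible cells down to multiples of $n^{-2m}$. For a cell, let $\hat\pi$ be the mean of $1\{y_i\le Y^+(x_i)\}-1\{y_i\le Y^-(x_i)\}$ over the fresh observations with $x_i\in A$, or zero if there are none. A candidate $\vartheta$ predicts the value

$$\pi(\vartheta)=\frac1{|A|}\int_A\{F_\vartheta(Y^+(x)|x)-F_\vartheta(Y^-(x)|x)\}\,dx .$$

The updated estimate is

$$\tilde\theta\in\mathop{\rm argmin}_{\vartheta\in\Theta_n,\ \|\vartheta-\bar\theta\|_{\rho'}\le2a}\ \max_{\mathcal T}\ \frac{|\hat\pi-\pi(\vartheta)|}{\eta+a\,\mathrm{diam}\,A}, \tag{2}$$

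with ties broken in a fixed order.

Let $c_0=1/(6dm)$, $a_j=2^jC_0\nu_n$ for a large constant $C_0$, and $\rho_j=\rho/2+\rho/(2j)$. Let $N\ge0$ be the least integer with $a_{N+1}\ge n^{-c_0}$. The algorithm is as follows.

**Step 0.** From half of the data, compute sample quantiles of $y$ within the cubes of a grid of side $n^{-1/(2d)}$. Let $\hat\theta_{N+1}$ be an element of $\Theta_n$ closest to this estimate in $\|\cdot\|_{\rho/2}$.

**Step 1.** Given $\bar\theta=\hat\theta_{j+1}$, form $\mathcal T$ with $a=a_{j+1}$, $\rho'=\rho_{j+1}$ and $\delta=\rho_j-\rho_{j+1}$.

**Step 2.** Take $\lfloor\delta n\rfloor$ unused observations, and let $\hat\theta_j$ solve (2).

**Step 3.** Carry out Steps 1 and 2 for $j=N,\dots,1$, and return $\hat\theta=\hat\theta_1$.

The values of $\delta$ sum to at most $\rho/2<1/4$, so there are enough observations.

## 3. Large sample properties

### 3.1. Rates without smoothness in the covariates

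The norm $\|\cdot\|_{C^\beta}$ is the maximum of the sup-norms of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder constant, with exponent $\beta-\lceil\beta\rceil+1$, of the last of them. Thus $C^1$ means bounded and Lipschitz. Fix $\beta\ge1$ and a real number $D>1$, and put $m=\lfloor D\rfloor$.

**Assumptions**

(i) On $\mathcal X$, the density $p$ of $x$ is at least $1/L$ and is $L$-Lipschitz.

(ii) For each $x\in\mathcal X$, $\|\theta(\cdot,x)\|_{C^\beta(J)}\le L$, and $\theta(\tau',x)-\theta(\tau,x)\ge(\tau'-\tau)/L$ for $\tau<\tau'$ in $J$.

(iii) Model (1) holds for some curve of subspaces such that $P_\tau$ has $m+1$ continuous derivatives, bounded by $L$. For each $\tau\in J$ there are unit vectors $e_i$ and integers $j_i\ge0$, with $j_1+\dots+j_d\le D$, such that

$$G=\big(P_\tau^{(j_1)}e_1,\dots,P_\tau^{(j_d)}e_d\big) \tag{3}$$

has smallest singular value at least $1/L$.

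For $\beta=1$, Assumption (ii) only bounds the quantiles and the conditional density. Assumption (iii) is a uniform version of $D(\tau)\le D$. Indeed, extending a basis of $E^{(j-1)}_\tau$ by columns of $P^{(j)}_\tau$, for successive $j$, gives an invertible matrix (3) with orders $0,\dots,0,w_1(\tau),\dots,w_k(\tau)$. By compactness, a smooth curve with $D(\tau)\le D$ on $J$ satisfies (iii) for some $L$.

Let $\Theta$ be the class of functions satisfying (ii) and (iii), and let $\mathcal P(D)$ be the class of laws satisfying (i)–(iii). Neither class fixes the curve or $k$. Put

$$\nu_n=(\log n/n)^{\beta/(2\beta+D-1)}. \tag{4}$$

**Theorem 1.** *There are constants $C_0$ and $C$, depending only on $d,\beta,D,L,J,\rho$, such that for large $n$ and every law in $\mathcal P(D)$,*

$$\Pr\{\|\hat\theta-\theta\|_\rho>C\nu_n\}\le1/n,\qquad \mathbb E\|\hat\theta-\theta\|_\rho\le C\nu_n .$$

**Proof.** See Appendix. □

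For the converse, fix a design satisfying (i) and a $C^\infty$ curve $S$ of $k$-dimensional subspaces. Let $\mathcal P(S)$ be the laws with this design that satisfy (ii) and follow (1) with this curve.

**Theorem 2.** *Let $\tau_0\in J_\rho$, and let $D$ be an integer with $k\le D\le D(\tau_0)$. There is $c>0$ such that, for large $n$,*

$$\inf_{\check\theta}\sup_{\mathcal P(S)}\mathbb E\|\check\theta-\theta\|_\rho\ge c\,(\log n/n)^{\beta/(2\beta+D-1)} .$$

*The infimum is over all estimators, including those that know $S$ and $p$.*

**Proof.** See Appendix. □

The two theorems combine as follows.

**Corollary 1.** *Let $S$ be a $C^\infty$ curve, and suppose that $D=\sup_JD(\tau)$ is attained in $J_\rho$. If $2\le D<\infty$ and $L$ is large enough for $S$ to satisfy (iii), the minimax risks over $\mathcal P(S)$ and over $\mathcal P(D)$ are both of exact order $\nu_n$. If $D=\infty$, the minimax risk over $\mathcal P(S)$ is not $O(n^{-c})$ for any $c>0$.*

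**Remark 1.** The one remaining case, $D(\tau)\equiv1$, forces $k=1$. Such a curve satisfies (iii) for every real $D>1$, so Theorem 1 gives $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$. We do not determine the exact order in this boundary case.

**Remark 2.** The value of $D$ need not be known. Suppose that it lies in $\{2,\dots,\bar D\}$ and that the derivative bounds hold to order $\bar D+1$, so that the true law belongs to every class from $D$ up to $\bar D$. Compute the estimator for each value. Following Lepskii [18], choose the least value whose estimator is within $2C\nu_n(D')$ of the estimator for every larger value $D'$. Outside an event of probability $\bar D/n$ the true value qualifies, and the error is then at most $3C\nu_n(D)$.

### 3.2. Rates for smooth links

Fix $0<s\le\beta$, $k<d$, and orders $1\le w_1\le\dots\le w_k\le\infty$, which must all be finite if $s<1$. Let $k_0$ be the number of finite orders and $m$ the largest of them, with $m=1$ if $k_0=0$. We replace (iii) by the following.

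**Assumptions**

(iv) $\|\theta\|_{C^s(J\times\mathcal X)}\le L$.

(v) Model (1) holds with $\dim S_\tau=k$, and $P_\tau$ has $m+1$ continuous derivatives, bounded by $L$. At each $\tau$ there is a matrix of the form (3) with $d-k+k_0$ columns and smallest singular value at least $1/L$. Its orders satisfy $j_1=\dots=j_{d-k}=0$ and $j_{d-k+l}\le w_l$.

By continuity, every smooth curve satisfies (v), with $w_l=w_l(\tau_0)$, on a short interval around any given level $\tau_0$. Define

$$\Lambda=2+\sum_{l=1}^k\min\Big(\frac{w_l}\beta,\frac1s\Big)-\min\Big(\frac1\beta,\frac1{sw_1}\Big). \tag{5}$$

**Theorem 3.** *Let $\varepsilon>0$. Run the algorithm with $\Theta$ defined by (ii), (iv) and (v), and with $\nu_n=n^{-1/\Lambda+\varepsilon}$. Then $\mathbb E\|\hat\theta-\theta\|_\rho\le Cn^{-1/\Lambda+\varepsilon}$, uniformly under (i), (ii), (iv) and (v).*

*Conversely, let $S$ be a $C^\infty$ curve with $w_l(\tau_0)=w_l$ for all $l$, at some $\tau_0\in J_\rho$. Then the minimax risk over the laws in $\mathcal P(S)$ that satisfy (iv) is at least $cn^{-1/\Lambda-\varepsilon}$.*

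**Proof.** See Appendix. □

A fixed subspace has all $w_l=\infty$, and (5) returns Stone's exponent $s/(2s+k)$. Any finite $w_1$ gives a strictly larger exponent. For finite orders and small $s$, (5) returns the exponent in (4).

## 4. Examples

### 4.1. Example 1: generic turning

The space $E^{(j)}_\tau$ is spanned by the derivatives, up to order $j$, of a local frame of $E_\tau$. Its dimension is therefore at most $(j+1)(d-k)$, and

$$D(\tau)\ge\sum_{j\ge0}\{k-j(d-k)\}_+ .$$

To attain equality, split the coordinates into $d-k$ blocks of sizes as equal as possible. Let $E_\tau$ be spanned by the vectors $(1,\tau,\tau^2,\dots)$ supported on the blocks. Since rank conditions are algebraic, equality holds at a given level for generic values of the derivatives. Table 1 lists some of the resulting exponents.

**Table 1.** Minimax exponents under generic turning, with no smoothness in $x$. The last column is the classical exponent for a fixed subspace and a twice differentiable link.

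| $k$ | $d$ | $D$ | $\beta=1$ | $\beta=2$ | Classical |
|---|---|---|---|---|---|
| 2 | 3 | 3 | 1/4 | 1/3 | 1/3 |
| 2 | $\ge4$ | 2 | 1/3 | 2/5 | 1/3 |
| 3 | 4 | 6 | 1/7 | 2/9 | 2/7 |
| 3 | 5 | 4 | 1/5 | 2/7 | 2/7 |
| 3 | $\ge6$ | 3 | 1/4 | 1/3 | 2/7 |

For fixed $k$, the exponent improves as $d$ grows from $k+1$ to $2k$, because the subspace has more room to turn.

### 4.2. Example 2: transformed location-scale models

Let

$$y=H\big(x^\top b_1+(1+x^\top c_1)e,\ \dots,\ x^\top b_k+(1+x^\top c_k)e\big).$$

Here $|c_l|<1$, the unknown $H$ is smooth with positive partial derivatives, and $e$ is independent of $x$ with a smooth quantile function $q$, $q'>0$. Then (1) holds with $S_\tau=\mathrm{span}\{b_l+q(\tau)c_l\}$. If the $2k$ vectors $b_l,c_l$ are linearly independent, then $E^{(1)}_\tau=\mathbb R^d$ and $D\equiv k$. Ordinary heteroscedasticity is thus enough to produce turning.

### 4.3. Example 3: a single index

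For $k=1$ with unit index vector $\gamma_\tau$, the turning dimension is the order $w$ of the first nonvanishing derivative of $\gamma_\tau$. With $s=\beta=2$, Theorem 3 gives the exponent $2/(5-1/w)$. The exponent $2/5$ of [1] is therefore optimal near a level only when every derivative of the index vanishes there.

## 5. Conclusions

When an index model holds over an interval of quantile levels, its difficulty is determined by the turning orders of its subspaces. Finite turning dimension can replace smoothness in the covariates entirely, and the optimal rate is reached without identifying the subspaces. Our estimator establishes what is statistically possible; a practical algorithm with the same rate remains to be found. Adaptation to $\beta$ and the logarithmic factors in Theorem 3 are also left open.

## Appendix

### A.1. Proof of Theorem 1

Constants $c,C$ depend only on the parameters listed in the theorem, unless a subscript shows otherwise, and $n$ is large. We repeatedly use the following consequence of (ii):

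$$|F_\vartheta(y|x)-t|\le L|y-\vartheta(t,x)|,\qquad t\in J. \tag{6}$$

For the true $\theta$, $F_\theta(y|x)$ equals the conditional distribution function whenever its value is interior to $J$.

For $\xi\in\mathbb R^d$ and $0<r\le1$, put $\|\xi\|_{t,r}^2=\sum_{j=0}^mr^{2j}|P_t^{(j)}\xi|^2$.

**Lemma 1.** *Assume (iii), and sort the orders at level $t$ so that $j_1\le\dots\le j_d$.*

*(a) We have $\|\xi\|_{t,r}\ge cr^m|\xi|$, and $|P_{t'}\xi|\le C\|\xi\|_{t,r}$ for $|t'-t|\le r$.*

*(b) Let $\Sigma$ be the sum of the projections at $m+1$ levels in $J\cap[t,t+r]$ that are at least $\lambda r$ apart. If $r\le c_\lambda$, then $\xi^\top\Sigma\xi\ge c_\lambda\|\xi\|_{t,r}^2$, and the $i$th largest eigenvalue of $\Sigma$ is at least $c_\lambda r^{2j_i}$. In particular, $\det\Sigma\ge c_\lambda r^{2D}$.*

**Proof.** Let $\xi$ lie in the span of the first $i$ columns of $G$. One of these columns has inner product at least $c|\xi|$ with $\xi$ in absolute value. As the matrices $P_t^{(j)}$ are symmetric,

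$$\|\xi\|_{t,r}\ge cr^{j_i}|\xi|\quad\text{on a subspace of dimension } i. \tag{7}$$

Taking $i=d$ gives the first claim of (a). For $|q|\le1$, Taylor's formula gives

$$P_{t+qr}\xi=\sum_{j\le m}q^jr^jP_t^{(j)}\xi/j!+O(r^{m+1}|\xi|),$$

which yields the second claim.

The coefficients of a polynomial of degree $m$ are bounded by a multiple of its values at $m+1$ points of $[0,1]$ that are $\lambda$ apart. Hence

$$(\xi^\top\Sigma\xi)^{1/2}\ge c_\lambda\|\xi\|_{t,r}-Cr^{m+1}|\xi|. \tag{8}$$

For small $r$, (7) absorbs the last term, and the minimax characterization of eigenvalues gives (b). □

**Lemma 2.** *Let $\vartheta\in\Theta$, $(t,x)\in\mathcal Z_{\rho/4}$ and $|v|\le c$. Then*

$$|\vartheta(t,x+v)-\vartheta(t,x)|\le C|v|^{1/m}.$$

*If $v\in E_{t'}$ for the curve of $\vartheta$, the bound improves to $C|v|^{1/m}|t-t'|$. If $y=\vartheta(t,x)$, both bounds also hold for $|F_\vartheta(y|x+v)-F_\vartheta(y|x)|$.*

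**Proof.** Suppose first that $r\le c_1$ and $|v^\top\xi|\le c_1\|\xi\|_{t,r}$ for all $\xi$, where $c_1$ is a small constant. Let $\Sigma$ correspond to the levels $t_l=t+lr/m$, $0\le l\le m$, and put $z_l=P_{t_l}\Sigma^{-1}v$. Then $z_l\in E_{t_l}$ and $\sum z_l=v$. By Lemma 1(b),

$$\sum|z_l|^2=v^\top\Sigma^{-1}v\le Cc_1^2.$$

So the broken line from $x$ with steps $z_l$ stays in $\mathcal X$. Step $l$ leaves $\vartheta(t_l,\cdot)$ unchanged, and therefore changes $\vartheta(t,\cdot)$ by at most $2Lr$. Thus $|\vartheta(t,x+v)-\vartheta(t,x)|\le Cr$.

For general $v$, Lemma 1(a) allows $r=C|v|^{1/m}$. For $v\in E_{t'}$ with $t'\ne t$, and for $0<\lambda\le1$,

$$|v^\top\xi|\le|v|\,|P_{t'}\xi|\le C|v|\,\|\xi\|_{t,|t-t'|}\le C|v|\lambda^{-m}\|\xi\|_{t,\lambda|t-t'|}.$$

This allows $r=\lambda|t-t'|$ with $\lambda=C|v|^{1/m}$. The case $t'=t$ is (1) itself. The statement about $F_\vartheta$ follows from (6). □

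In particular, $\Theta$ is bounded and equicontinuous on $\mathcal Z_{\rho/4}$, so the net $\Theta_n$ exists.

The next two lemmas concern one round. The pilot is regarded as fixed, and we assume

$$\delta\ge(\log n)^{-3},\qquad \rho/2\le\rho'\le\rho-\delta,\qquad n^{-1/2}\le a\le2n^{-c_0},\qquad \|\bar\theta-\theta\|_{\rho'}\le a. \tag{9}$$

**Lemma 3.** *Under (9), we have $\|\tilde\theta-\theta\|_{\rho'}\le3a$. With probability at least $1-n^{-2}$, every admissible cell satisfies*

$$|\pi(\tilde\theta)-\pi(\theta)|\le C(\eta+a\,\mathrm{diam}\,A). \tag{10}$$

**Proof.** The first claim follows from the constraint in (2).

An admissible cell has $n\delta|A|\ge a^{-1}\log n$ and $\eta\ge cn^{-3/4}$. Rounding changes $|A|$ and $\eta$ by factors $1+o(1)$. By Lemma 2 it changes $\pi(\vartheta)$ by $O(n^{-2})$, uniformly over $\vartheta\in\Theta$ with $\|\vartheta-\bar\theta\|_{\rho'}\le2a$. Rounded cells lie over $\mathcal Z_{\rho'}$ and satisfy $|Y^--\bar\theta(t,\cdot)|\le2Ka$ and $\eta\le2a$. It therefore suffices to prove (10) on $\mathcal T$, which has at most $n^C$ members.

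Fix a cell of $\mathcal T$. Given $x_i=x\in A$, the summand in $\hat\pi$ has mean

$$\mu(x)=F_\theta(Y^+(x)|x)-F_\theta(Y^-(x)|x)$$

and second moment $|\mu(x)|$. By (6), $\mu(x)=t'-t+O(a)$. By (i), the density of $x$ given $x\in A$ is $|A|^{-1}\{1+O(\mathrm{diam}\,A)\}$. Both this density and $|A|^{-1}$ integrate the constant $t'-t$ exactly. Hence the mean of the summand given $x_i\in A$ differs from $\pi(\theta)$ by at most $Ca\,\mathrm{diam}\,A$.

Apply Bernstein's inequality, first to the number of observations in $A$ and then to their mean, and take a union bound. With probability at least $1-n^{-2}$, every cell of $\mathcal T$ satisfies

$$|\hat\pi-\pi(\theta)|\le C\Big\{\eta+\frac{\log n}{n\delta|A|}+a\,\mathrm{diam}\,A\Big\}.$$

The middle term is at most $\eta^2/a\le2\eta$. The net point nearest to $\theta$ is feasible in (2), and its predictions are within $O(1/n)$ of $\pi(\theta)$. So the minimum in (2) is at most $C$, and the triangle inequality gives (10). □

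The main step is deterministic. It compares two models whose curves of subspaces may be unrelated.

**Lemma 4.** *There is a constant $C_*$ with the following property. Suppose that (9) holds and $a\ge C_*\delta^{-(d+2)/2}\nu_n$. If $\tilde\theta\in\Theta$ satisfies $\|\tilde\theta-\theta\|_{\rho'}\le3a$, and (10) holds for all admissible cells, then $\|\tilde\theta-\theta\|_{\rho'+\delta}\le a/2$.*

**Proof.** Let $P_t$ and $\tilde P_t$ be the projections for $\theta$ and $\tilde\theta$. Put $\Delta(y,x)=F_\theta(y|x)-F_{\tilde\theta}(y|x)$. It suffices to show that

$$|\Delta(Y_0,x_0)|\le a/(2L)\quad\text{for } Y_0=\bar\theta(t_0,x_0),\ (t_0,x_0)\in\mathcal Z_{\rho'+\delta/2}. \tag{11}$$

Indeed, if $(t,x_0)\in\mathcal Z_{\rho'+\delta}$, then $y=\theta(t,x_0)$ equals $\bar\theta(t_0,x_0)$ for some $t_0$ within $La$ of $t$. Moreover $|\tilde\theta(t,x_0)-y|\le L|\Delta(y,x_0)|$.

*A signed random walk.* Choose $R\ge9$ with $R^{D-1}\ge36\cdot6^{md}$. Small constants $\sigma$ and $\kappa$ are chosen below. Put

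$$i_0=2m+1,\qquad r_i=\kappa a^{1/\beta}R^i,\qquad \sigma_i=\sigma6^{-mi},$$

and $t_i=t_0+r_i$ for $i\ge1$. We require $\kappa R^{i_0}\le1$. Let $i^*$ be the largest $i$ with $r_i\le c_R\delta$, where $c_R\le1/8$ is small enough for Lemma 1(b) with $\lambda=R^{-2m}$. By (9), $i^*>i_0$.

Let $\zeta_i,\tilde\zeta_i$ be independent and uniform on $[0,1]^d$, and set

$$z_i=\delta\sigma_iP_{t_i}\zeta_i,\qquad \tilde z_i=\delta\sigma_i\tilde P_{t_i}\tilde\zeta_i .$$

Start from $X_0=x_0$ and $W_0=1$. At step $i\le i^*$, independently choose one of three equally likely *types*, so that $(X_i,W_i)$ is

$$(X_{i-1}+z_i,\,3W_{i-1}),\qquad (X_{i-1}+\tilde z_i,\,3W_{i-1})\qquad\text{or}\qquad (X_{i-1}+z_i+\tilde z_i,\,-3W_{i-1}).$$

For small $\sigma$, all positions stay within $\delta/8$ of $x_0$.

The height at which step $i$ is taken is $Y_i=\bar\theta(t_i,X_{i-1})$. There is one exception: if $\beta=1$, we put $Y_i=Y_0$ for $i\le i_0$. Finally, set $Y_{i^*+1}=\infty$. Define

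$$V_i=\Delta(Y_{i+1},X_i)-\Delta(Y_i,X_i)$$

and, writing $\Delta_i(v)=\Delta(Y_i,X_{i-1}+v)$,

$$H_i=\Delta_i(z_i)+\Delta_i(\tilde z_i)-\Delta_i(z_i+\tilde z_i)-\Delta_i(0).$$

Averaging over the type of step $i$ gives

$$\mathbb E\{W_i\Delta(Y_i,X_i)\}=\mathbb E\big[W_{i-1}\{\Delta(Y_{i-1},X_{i-1})+V_{i-1}+H_i\}\big].$$

Since $\Delta(\infty,x)=0$, telescoping yields

$$\Delta(Y_0,x_0)=-\sum_{i=1}^{i^*}\mathbb E(W_{i-1}H_i)-\sum_{i=0}^{i^*}\mathbb E(W_iV_i). \tag{12}$$

*The terms $H_i$.* Let $X$ be any of the four points $X_{i-1}+v$ with $v\in\{0,z_i,\tilde z_i,z_i+\tilde z_i\}$. We claim that

$$|Y_i-\vartheta(t_i,X)|\le Ka,\qquad \vartheta\in\{\theta,\tilde\theta,\bar\theta\}. \tag{13}$$

The function $\theta(t_i,\cdot)$ is unchanged by $z_i$. It changes by at most $6a$ under $\tilde z_i$, because $\tilde\theta(t_i,\cdot)$ is unchanged by $\tilde z_i$. This proves (13), with $10$ in place of $K$, when $Y_i=\bar\theta(t_i,X_{i-1})$.

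In the exceptional case, $t_i-t_0\le a$, so each step changes $\theta(t_0,\cdot)$ by at most $(4L+6)a$. There are at most $i_0$ such steps. Hence (13) holds, and it also holds with $t_0$ in place of $t_i$.

The contribution of $F_\theta$ to $H_i$ is a difference of two increments along $z_i$, one starting at $X_{i-1}$ and one at $X_{i-1}+\tilde z_i$. By (6) and (13), $F_\theta(Y_i|\cdot)$ is within $LKa$ of $t_i$ at both starting points. The improved bound of Lemma 2 shows that each increment is at most $C\sigma_i^{1/m}a$. The contribution of $F_{\tilde\theta}$ consists in the same way of two increments along $\tilde z_i$. Therefore

$$\sum_i|\mathbb E(W_{i-1}H_i)|\le Ca\sigma^{1/m}\sum_i3^i6^{-i}\le C\sigma^{1/m}a. \tag{14}$$

*The terms $V_i$ with $i<i_0$.* These vanish if $\beta=1$. Let $\beta>1$, and consider the interval $\theta(J_{\rho'},X_i)$, whose length is bounded below. On it, both $F_\theta(\cdot|X_i)$ and $F_{\tilde\theta}(\cdot|X_i)$ have bounded $C^\beta$ norm by the inverse function theorem, and $|\Delta|\le3La$. The interpolation inequality for Hölder norms gives $|\partial_y\Delta|\le Ca^{1-1/\beta}$. By (13), $|Y_{i+1}-Y_i|\le C(r_{i_0}+a)$. In both cases, then,

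$$\sum_{i<i_0}|\mathbb E(W_iV_i)|\le C\kappa R^{i_0}a+o(a). \tag{15}$$

*The terms $V_i$ with $i\ge i_0$.* Condition on all the types, which fixes $W_i$. Each of the $2m+1$ steps $i-2m,\dots,i$ uses at least one of the two curves. So one curve is used in at least $m+1$ of them. The corresponding levels lie in $[t_0,t_0+r_i]$ and are at least $R^{-2m}r_i$ apart.

By Lemma 1(b) and the Cauchy–Binet formula, some $d$ columns of the corresponding projections have determinant at least $c_Rr_i^D$ in absolute value. Let $u\in[0,1]^d$ collect the $d$ uniform coordinates that multiply these columns, and condition on all the other coordinates. Then $X_i$ and $X_{i-1}$ are affine functions of $u$, and $X_i$ is uniform on a parallelepiped $A$ with

$$|A|\ge c_R(\delta\sigma_i)^dr_i^D,\qquad \mathrm{diam}\,A\le C\sigma_{i-2m}. \tag{16}$$

Consider the cell with $X=X_i$, $X^\circ=X_{i-1}$, $t=t_i$ and $t'=t_{i+1}$. We take $t'=1$ if $i=i^*$. If $\beta=1$ and $i=i_0$, we take $X^\circ\equiv x_0$ and $t=t_0$. The floor of this cell is $Y_i$ and its ceiling is $Y_{i+1}$. So the conditional mean of $V_i$ is exactly $\pi(\theta)-\pi(\tilde\theta)$.

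The first admissibility condition holds by construction, and the second holds by (13). For the third, note that $t'-t+a\le C_{R,\kappa}\,r_i/\delta$ for every $i\le i^*$. Hence (16) and the choice of $R$ give

$$\eta^2\le C_{R,\kappa,\sigma}\,\delta^{-d-2}\,6^{mdi}\,r_i^{1-D}\,\frac{\log n}n\le C_{R,\kappa,\sigma}\,36^{-i}\,\delta^{-d-2}\,a^2\Big(\frac{\nu_n}a\Big)^{2+(D-1)/\beta}.$$

Thus $\eta\le C_{R,\kappa,\sigma}6^{-i}a/C_*$, and the cell is admissible when $C_*$ is large. Now (10) and (16) give

$$\sum_{i\ge i_0}|\mathbb E(W_iV_i)|\le C_{R,\kappa,\sigma}\,a/C_*+C\sigma a. \tag{17}$$

Choose $\sigma$ and $\kappa$ small, and then $C_*$ large. Substituting (14), (15) and (17) into (12) proves (11). □

**Completion of the proof.** In Step 0, every cube that meets $\{|x|\le1-\rho/2\}$ contains at least $c\sqrt n$ observations, except with exponentially small probability. Lemma 2 and the Dvoretzky–Kiefer–Wolfowitz inequality bound the error of the sample quantiles on $\mathcal Z_{\rho/2}$ by $C(n^{-1/(2dm)}+n^{-1/5})$, again except with exponentially small probability. Hence

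$$\|\hat\theta_{N+1}-\theta\|_{\rho/2}\le n^{-c_0}\le a_{N+1}$$

with probability at least $1-n^{-2}$.

We have $N=O(\log n)$, and round $j$ uses $\delta=\rho/\{2j(j+1)\}$. Since $2^j$ dominates every power of $j$, a large $C_0$ ensures $a_{j+1}\ge C_*\delta^{-(d+2)/2}\nu_n$ for all $j$. The observations of round $j$ are independent of $\hat\theta_{j+1}$. By Lemmas 3 and 4, the bound $\|\hat\theta_{j+1}-\theta\|_{\rho_{j+1}}\le a_{j+1}$ implies $\|\hat\theta_j-\theta\|_{\rho_j}\le a_j$ with conditional probability at least $1-n^{-2}$.

By induction, $\|\hat\theta-\theta\|_\rho\le2C_0\nu_n$ with probability at least $1-1/n$. The loss never exceeds $2L$, which gives the bound in expectation. □

### A.2. Proof of Theorem 2

Choose integers $1\le w_l\le w_l(\tau_0)$ with sum $D$. The spaces $(E^{(j)}_{\tau_0})^\perp$ form a decreasing chain in $S_{\tau_0}$, of dimensions $\#\{l:w_l(\tau_0)>j\}$. So $S_{\tau_0}$ has an orthonormal basis $\xi_1,\dots,\xi_k$ with $P^{(j)}_{\tau_0}\xi_l=0$ for $j<w_l$. Thus $|P_t\xi_l|\le C|t-\tau_0|^{w_l}$.

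Write $x=z+\sum u_l\xi_l$ with $z\in E_{\tau_0}$. For $t$ near $\tau_0$, the space $E_t$ is a graph $\{u_l=M_l(t)z,\ l\le k\}$, with $M_l$ smooth in $t$. A vector $v\in E_t$ has $\xi_l^\top v=(P_t\xi_l)^\top v$. Hence $|M_l(t)|\le C|t-\tau_0|^{w_l}$, and therefore

$$|M_l^{(j)}(t)|\le C_jr^{(w_l-j)_+}\quad\text{for }|t-\tau_0|\le r. \tag{18}$$

Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. Take a small $r$, widths $b_l\in[r^{w_l},1]$, a height $h\le r^\beta$, and $|\alpha|\le1-\rho$. Define

$$\varphi_\alpha(t,x)=\chi\Big(\frac{t-\tau_0}r\Big)\prod_{l=1}^k\chi\Big(\frac{u_l-\alpha1\{l=1\}-M_l(t)z}{b_l}\Big).$$

This function is constant along $E_t$, and (18) gives $|\partial_t^j\varphi_\alpha|\le C_jr^{-j}$. For a small constant $\kappa$, the function $\theta_\alpha=t+\kappa h\varphi_\alpha$ therefore satisfies (1) and (ii), and $|\kappa h\partial_t\varphi_\alpha|\le1/2$.

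Let $T$ be uniform on $(0,1)$ and independent of $x$. Let $Q_\alpha$ be the law with $y=\theta_\alpha(T,x)$ for $x\in\mathcal X$ and $y=T$ otherwise. Let $Q_*$ be the law with $y=T$ throughout. Under $Q_\alpha$, the conditional density at $\theta_\alpha(t,x)$ is $(1+\kappa h\partial_t\varphi_\alpha)^{-1}$. The support of $\varphi_\alpha$ in $J\times\mathcal X$ has volume at most $Cr\prod b_l$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$\mathrm{KL}(Q_\alpha,Q_*)\le2\,\mathbb E\int(\kappa h\partial_t\varphi_\alpha)^2dt\le C\kappa^2h^2r^{-1}\prod_lb_l. \tag{19}$$

On the support of $\varphi_\alpha$ we have $|u_1-\alpha|\le Cb_1$, while $\varphi_\alpha(\tau_0,\alpha\xi_1)=1$. So there are at least $c/b_1$ values of $\alpha$ for which the functions $\theta_\alpha$, together with the unperturbed function $t$, are at least $\kappa h$ apart in $\|\cdot\|_\rho$.

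Now take $b_l=r^{w_l}$ and $h=r^\beta=(\log n/n)^{\beta/(2\beta+D-1)}$. There are at least $n^c$ alternatives. By (19), each has $n$-sample divergence at most $C\kappa^2\log n$ from $Q_*$. For small $\kappa$, this is at most $1/10$ of the logarithm of their number. Fano's method [19, Theorem 2.5] then shows that every estimator has error at least $\kappa h/2$, with probability bounded below, under one of these laws. □

### A.3. Proof of Theorem 3

Put $\omega=\min\{1/\beta,1/(sw_1)\}$. Since $w_l\ge w_1$, for finite orders we have

$$\min(w_l\omega,1/s)=\min(w_l/\beta,1/s). \tag{20}$$

*Lower bound.* Replacing infinite orders by large finite ones changes $\Lambda$ by an arbitrarily small amount, so assume that all orders are finite. In Section A.2, take

$$h=(\log n/n)^{1/\Lambda},\qquad r=h^\omega,\qquad b_l=\max(r^{w_l},h^{1/s}).$$

Then $h\le r^\beta$. Also $r$ and all $b_l$ are at least $h^{1/s}$, so every derivative of $\varphi_\alpha$ of total order $j$ is $O(h^{-j/s})$. Hence (iv) holds for small $\kappa$. By (20), the bound (19) equals $C\kappa^2h^\Lambda$, and Fano's method applies as before.

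*Upper bound.* We first check the lemmas. If all orders are finite, the proof of Lemma 2 is unchanged, since it uses only that $G$ is invertible and $j_i\le m$. Otherwise $s\ge1$ and $\vartheta$ is Lipschitz in $x$. For $v\in E_{t'}$ we then have

$$|\vartheta(t,x+v)-\vartheta(t,x)|=|\vartheta(t,x+P_{t'}v)-\vartheta(t,x+P_tv)|\le C|v||t-t'|,$$

so Lemma 2 holds in this case too. The eigenvalue bound of Lemma 1(b) holds for $i\le d-k+k_0$, as it uses only (7) and (8). Lemma 3 is unchanged, and $\nu_n\ge n^{-1/2}$ because $\Lambda\ge2$.

In the proof of Lemma 4, let $R\ge9$ be a large constant chosen below. Start the walk at $X_0=x_0+b\zeta_0$, where $b=\kappa a^{1/s}$ and $\zeta_0$ is uniform on $[0,1]^d$. Keep $Y_0=\bar\theta(t_0,x_0)$. The functions $F_\theta$ and $F_{\tilde\theta}$ have bounded $C^s$ norm in $x$ near $(Y_0,x_0)$. Directly if $s\le1$, and by interpolation if $s>1$,

$$|\Delta(Y_0,X_0)-\Delta(Y_0,x_0)|\le C\kappa^{\min(s,1)}a .$$

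This is the only new term in (12). The initial move changes each quantile function by at most $C\kappa^sa$ if $s\le1$, and by at most $Cb\le Cr_0$ if $s>1$. Since $\beta=1$ forces $s\le1$, the bounds (13)–(15) remain valid for small $\kappa$.

The columns of $bI_d$ are now also available in the Cauchy–Binet step. The eigenvalue bounds, applied to $b^2I_d+\Sigma$, replace (16) by

$$|A|\ge c_R(\delta\sigma_i)^d\,U(r_i),\qquad \mathrm{diam}\,A\le C(\sigma_{i-2m}+b),$$

where $U(r)=\prod_l\max(b,r^{w_l})$ and $r^\infty=0$.

The ratio $r/U(r)$ increases up to $r=b^{1/w_1}$ and does not increase afterwards. Its supremum over $[r_0,1)$ is therefore at most $C_\kappa a^{2-\Lambda}$. This follows from (20), and it is immediate when $w_1=\infty$. Consequently, the cell used at step $i$ has

$$\eta\le C_{R,\kappa,\sigma}\,6^{mdi/2}\,\delta^{-(d+2)/2}\,a\,\{\log n/(na^\Lambda)\}^{1/2}.$$

We have $R^{i^*}\le1/r_0\le C_\kappa n^{1/2}$. Choose $R$ so large that $(3\cdot6^{md/2})^{i^*}\le C_\kappa n^{\varepsilon/4}$. For $a\ge n^{-1/\Lambda+\varepsilon}$, we have $(na^\Lambda)^{-1/2}\le n^{-\varepsilon}$. All the cells are then admissible, and their values of $\eta$, weighted by $3^i$, sum to $o(a)$.

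The extra diameter contributes at most $C3^{i^*}ba\le Cr_0^{1/2}a=o(a)$, because $R\ge9$ and $b\le r_0$. So (11) holds, and the induction at the end of Section A.1 completes the proof. □
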